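# One Constant Suffices: a short proof of the risk formula for concept bottleneck models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruiz Luyten and van der Schaar gave an exact formula comparing the risk of a linear concept bottleneck model with that of its unconstrained baseline. Their derivation relies on the fourth moments of Haar orthogonal matrices. We prove the formula, in every dimension and for any number of outputs, from Pythagoras' theorem, one reflection, and one linear equation in one unknown. The proof imports no result about random matrices or invariant tensors. We also correct the description of the predictor. The formula holds for the model whose risk the original proof computes, namely the baseline projected onto the concept span. It is false for least squares refitted on the concept scores, which the original proof equates with that model.

## 1 Introduction

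A concept bottleneck model (CBM) [1] predicts in two stages. It first maps an input to a list of concept scores, and then maps the scores to an output. When concepts are directions in an embedding space and the output layer is linear, the bottleneck confines the predictor to a subspace. This removes the estimation error outside the subspace, together with any signal that lies there.

The main theorem of Ruiz Luyten and van der Schaar [2, Theorem 1, restated there as Theorem 4] measures this trade-off exactly. Its proof evaluates the expectation of a product of three projections entry by entry, using a quoted formula for Haar moments. This leaves two questions:

1. **How much must one know about the training data to get the risk?** Beyond symmetry, one number is enough: the mean square of an off-diagonal entry of the projection onto their span.
2. **How can that number be found?** The trace of the projection determines it through a sum-of-squares identity.

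Section 3 fixes the setting and the predictor. Section 4 states the results and interprets them. The complete proof of the main theorem occupies Appendices A.1 and A.2.

**Contributions.**

1. **An elementary proof:** We derive the full risk formula, including the misspecification term and the baseline risk, without computing any matrix or tensor expectation.
2. **A correction of scope:** We show that the formula fails for a refitted output layer, and we give the correct risk for that model when there is no misspecification.

## 2 Related Work

**Proofs through Haar moments** The argument in [2] follows Radhakrishnan et al. [3]. It represents a random projection by a Haar matrix, expands the required expectation as a triple sum, and inserts the fourth moments from [4, Lemma 9]. The baseline risk is quoted from Belkin, Hsu and Xu [5]. The Weingarten calculus gives such moments in all orders [6].

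**Proofs through invariant tensors** The shortest earlier route we know is due to Elesedy and Zaidi [7, Lemma 22]. They find all second moments of a uniformly random projection by quoting the classification of isotropic tensors of order four and solving three equations in three unknowns. Contracting their tensor yields the lemma used in [2]. Their theorem on invariant regression is the closest result to ours: for Gaussian inputs, its noiseless term is the gain from projecting onto an invariant subspace that contains the target.

**Classical ingredients** The constant in our Lemma 1 is therefore known, and our tools are classical as well. Rotating a coordinate plane to relate moments is a standard device (see, e.g., [8]), and our pair $e_i\pm e_j$ is its $45^\circ$ case. Identity (5) is a form of Lagrange's identity. In dimension three it expresses the anisotropy invariant of Raman scattering, whose relation to the mean square off-diagonal entry is textbook material [9]. Our computation of the baseline risk is the usual symmetry argument, as in [5].

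**Gaps and our contribution** Both earlier routes determine a whole array of moments, and both start from an outside theorem. We arrange the risk so that, apart from the baseline, it involves only pairs of orthogonal vectors. Every term of Lagrange's identity involves such a pair too. A single unknown remains, and neither the moment formula nor the tensor classification is needed.

## 3 What is the concept model?

**Data** Let $d\ge2$ and $1\le n\le d$. Let $x,x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. and *isotropic*, meaning that their law is invariant under orthogonal maps and $\mathbb E[xx^\top]=I$. Assume that $X=[x_1,\dots,x_n]$ has rank $n$ almost surely. The labels are $Y=\omega_*X$ for a fixed $\omega_*\in\mathbb R^{l\times d}$.

**Concepts** The $k=|\mathcal C|$ concepts are the rows of a fixed matrix $C\in\mathbb R^{k\times d}$ of rank $k$. With $\dagger$ denoting the Moore–Penrose pseudoinverse, put

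$$P=XX^\dagger,\qquad Q=C^\dagger C,\qquad Q^\perp=I-Q,\qquad \varepsilon=\|\omega_*Q^\perp\|_F^2 .$$

Thus $P$ and $Q$ are the orthogonal projections onto the data span and the concept span, and $\varepsilon$ is the *misspecification*. These are the hypotheses used in the proof in [2] (see Appendix B.1).

For a fixed orthogonal matrix $U$, the sample $U^\top X$ has the same law as $X$. Hence

$$U^\top PU\ \text{ has the same law as }\ P. \tag{1}$$

**Definition 1 (Risk).** *The risk of a linear predictor $\hat f(x)=\hat\omega x$ trained on $(X,Y)$ is*

$$\mathcal R(\hat f)=\mathbb E_{x,X}\|\omega_*x-\hat\omega x\|^2=\mathbb E_X\|\omega_*-\hat\omega\|_F^2 .$$

The two expressions agree because $x$ is independent of $X$ and $\mathbb E[xx^\top]=I$.

**Definition 2 (Predictors).** *The baseline and the concept model are*

$$\hat f_b(x)=YX^\dagger x=\omega_*Px,\qquad \hat f_C(x)=(YX^\dagger C^\dagger)\,Cx=\omega_*PQx .$$

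*The refitted model is $\tilde f_C(x)=Y(CX)^\dagger\,Cx$.*

**Two different output layers** Both $\hat f_C$ and $\tilde f_C$ see a test input only through its concept scores $Cx$. The proof in [2] introduces $\tilde f_C$, replaces $(CX)^\dagger$ by $X^\dagger C^\dagger$, and then computes the risk of $\hat f_C$. That replacement is invalid in general [10], so we treat the two models separately.

## 4 Theoretical results

**Theorem 1 (Risk formula of [2]).** *In the setting of Section 3,*

$$\mathcal R(\hat f_C)=\left(1-n\frac{d-k}{(d+2)(d-1)}\right)\mathcal R(\hat f_b)+n\left(\frac1d+\frac{d-n}{(d+2)(d-1)}\right)\varepsilon. \tag{2}$$

The constant behind the formula is

$$\alpha=\frac{n(d-n)}{d(d-1)(d+2)} .$$

When the baseline learns a unit weight vector $u$, it returns $Pu$. On average, this leaks squared weight $\alpha$ into each fixed direction orthogonal to $u$. The proof obtains (2) in the equivalent form

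$$\mathcal R(\hat f_C)=\Big(1-\frac nd-(d-k)\alpha\Big)\big(\|\omega_*\|_F^2-\varepsilon\big)+(1+k\alpha)\,\varepsilon. \tag{3}$$

The first term accounts for the signal inside the concept span. Its relative error is the baseline's $1-n/d$, less the leakage into the $d-k$ directions that the bottleneck discards. The second term accounts for the signal outside the span. That signal is lost entirely, and it also leaks into the $k$ directions that are kept.

### 4.1 Effect of refitting

Formula (2) does not hold for $\tilde f_C$. Take $d=2$, $n=k=1$, standard Gaussian inputs, and $C=\omega_*=(1,0)$. Then $Y=CX$ is almost surely a nonzero scalar, so $\tilde f_C$ recovers the target and has risk $0$. The right side of (2) is $\frac34\cdot\frac12=\frac38$. The same failure occurs in every dimension.

**Proposition 2.** *Suppose that $1\le n,k\le d-1$, the concepts are orthonormal, $\omega_*\ne0$, and $\varepsilon=0$. Then*

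$$\mathcal R(\tilde f_C)=\max\Big\{1-\frac nk,\,0\Big\}\,\|\omega_*\|_F^2<\mathcal R(\hat f_C).$$

Refitting thus preserves the qualitative conclusion of [2] that a small, well-specified concept set improves on the baseline, but it changes the exact risk. For Gaussian inputs and $\varepsilon>0$, the refitted model is the one analyzed in [5, Theorem 1].

## 5 Conclusion

The risk formula of [2] follows from counting the directions that a bottleneck keeps and discards, each weighted by the same leakage constant. One trace identity determines that constant. The formula describes the projected baseline, and it should not be used as the exact risk of an output layer refitted on concept scores.

## References

[1] P. W. Koh, T. Nguyen, Y. S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. Concept bottleneck models. *ICML*, 2020.

[2] M. Ruiz Luyten and M. van der Schaar. A theoretical design of concept sets: improving the predictability of concept bottleneck models. *NeurIPS*, 2024.

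[3] A. Radhakrishnan, M. Ruiz Luyten, N. Prasad, and C. Uhler. Transfer learning with kernel methods. *Nature Communications*, 14:5570, 2023.

[4] S. Chatterjee and E. Meckes. Multivariate normal approximation using exchangeable pairs. *ALEA*, 4, 2008. arXiv:math/0701464.

[5] M. Belkin, D. Hsu, and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science*, 2(4):1167–1180, 2020.

[6] B. Collins, S. Matsumoto, and N. Saad. Integration of invariant matrices and application to statistics. arXiv:1205.0956, 2012.

[7] B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021. Numbering as in arXiv:2102.10333.

[8] F. Bavaud. Exact first moments of the RV coefficient by invariant orthogonal integration. arXiv:2210.00639, 2022.

[9] D. A. Long. *The Raman Effect*. Wiley, 2002.

[10] T. N. E. Greville. Note on the generalized inverse of a matrix product. *SIAM Review*, 8(4):518–521, 1966.

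## A Proofs of the theoretical results

### A.1 The leakage constant

**Lemma 1.** *For fixed orthogonal vectors $u,v\in\mathbb R^d$,*

$$\mathbb E\big[(v^\top Pu)^2\big]=\alpha\,\|u\|^2\|v\|^2 .$$

*Consequently, if $\Pi$ is a fixed orthogonal projection with $\Pi u=0$, then*

$$\mathbb E\|\Pi Pu\|^2=\operatorname{rank}(\Pi)\,\alpha\,\|u\|^2. \tag{4}$$

*Proof.* Every orthonormal pair is the image of $(e_1,e_2)$ under an orthogonal matrix. By (1) and scaling, the first claim therefore holds with $\beta=\mathbb E[P_{12}^2]$ in place of $\alpha$. It remains to find $\beta$.

Expanding squares gives $\sum_{i<j}(P_{ii}-P_{jj})^2=d\sum_iP_{ii}^2-(\operatorname{tr}P)^2$. Since $P$ is symmetric, $\operatorname{tr}(P^2)=\sum_iP_{ii}^2+2\sum_{i<j}P_{ij}^2$. Hence

$$d\operatorname{tr}(P^2)-(\operatorname{tr}P)^2=\sum_{i<j}\Big[(P_{ii}-P_{jj})^2+2d\,P_{ij}^2\Big]. \tag{5}$$

The left side is $dn-n^2$, because $P$ is a projection of rank $n$. On the right, both

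$$P_{ii}-P_{jj}=(e_i+e_j)^\top P(e_i-e_j)\qquad\text{and}\qquad P_{ij}=e_i^\top Pe_j$$

come from orthogonal pairs, so their mean squares are $4\beta$ and $\beta$. Taking expectations in (5) gives

$$n(d-n)=\binom d2(4+2d)\,\beta=d(d-1)(d+2)\,\beta,$$

so $\beta=\alpha$. For (4), sum the first claim over $v$ in an orthonormal basis of the range of $\Pi$. $\square$

### A.2 Risk of the concept model

*Proof of Theorem 1.* Both risks and $\varepsilon$ are sums over the rows of $\omega_*$, so we may assume $\omega_*=w^\top$. Then

$$\mathcal R(\hat f_b)=\mathbb E\|w-Pw\|^2,\qquad \mathcal R(\hat f_C)=L(w):=\mathbb E\|w-QPw\|^2 .$$

Write $w=a+b$ with $a=Qw$ and $b=Q^\perp w$, so that $\|b\|^2=\varepsilon$ and $\|a\|^2=\|w\|^2-\varepsilon$.

*Baseline.* By (1), $\mathbb E\|u-Pu\|^2$ is the same for all unit vectors $u$. Its sum over an orthonormal basis is $\operatorname{tr}(I-P)=d-n$. Thus, for every $u$,

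$$\mathbb E\|u-Pu\|^2=\Big(1-\frac nd\Big)\|u\|^2. \tag{6}$$

*Reflection.* The matrix $H=Q-Q^\perp$ is symmetric and orthogonal, and it commutes with $Q$. Hence $\|Hw-QPHw\|=\|w-Q(HPH)w\|$. Since $Hw=a-b$, property (1) gives $L(a-b)=L(a+b)$. The cross term of the quadratic form $L$ therefore vanishes:

$$L(w)=L(a)+L(b).$$

*Pythagoras.* The components of $a-Pa$ inside and outside the concept span are $a-QPa$ and $-Q^\perp Pa$. Also, $b$ is orthogonal to $QPb$. Since $Q^\perp a=0$ and $Qb=0$, equations (4) and (6) give

$$
\begin{aligned}
L(a)&=\mathbb E\|a-Pa\|^2-\mathbb E\|Q^\perp Pa\|^2=\Big(1-\frac nd-(d-k)\alpha\Big)\|a\|^2,\\
L(b)&=\|b\|^2+\mathbb E\|QPb\|^2=(1+k\alpha)\,\|b\|^2 .
\end{aligned}
$$

Adding these proves (3), which rearranges to

$$\mathcal R(\hat f_C)=\Big(1-\frac nd-(d-k)\alpha\Big)\|w\|^2+\Big(\frac nd+d\alpha\Big)\varepsilon .$$

Substituting $\alpha=\big(1-\frac nd\big)\frac{n}{(d+2)(d-1)}$ and $\big(1-\frac nd\big)\|w\|^2=\mathcal R(\hat f_b)$ yields (2). $\square$

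### A.3 Risk of the refitted model

*Proof of Proposition 2.* Since $CC^\top=I_k$, the vector $z=Cx$ is isotropic in $\mathbb R^k$. Put $Z=CX$.

The rank assumption on $X$ implies $x\ne0$ almost surely, so $x/\|x\|$ is uniform on the sphere. Thus $x$ lies in any fixed proper subspace with probability zero. The same holds for $z$, because $C$ is onto. Adding the columns of $Z$ one at a time shows that $\operatorname{rank}Z=\min\{n,k\}$ almost surely.

As $\varepsilon=0$, we have $\omega_*=\theta C$, where $\theta=\omega_*C^\top$ and $\|\theta\|_F=\|\omega_*\|_F$. Hence $\tilde f_C(x)=\theta ZZ^\dagger z$, which is the baseline predictor for the target $\theta$ in dimension $k$. The argument for (6) gives its risk as $(1-\min\{n,k\}/k)\|\omega_*\|_F^2$.

For the strict inequality, put $D=(d+2)(d-1)$ and $\rho=\mathcal R(\hat f_C)/\|\omega_*\|_F^2$. Theorem 1 gives

$$\rho=\Big(1-\frac nd\Big)\Big(1-\frac{n(d-k)}D\Big),\qquad \rho-\Big(1-\frac nk\Big)=\frac{n(d-k)}{dk}\Big(1-\frac{k(d-n)}D\Big).$$

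Both quantities are positive, because $n(d-k)$ and $k(d-n)$ are at most $(d-1)^2<D$. $\square$

## B Extended Discussions

### B.1 The assumptions

**Isotropy** The proof in [2] uses orthogonal invariance when it takes the singular vectors of $X$ to be Haar distributed. It uses $\mathbb E[xx^\top]=I$ when it averages over the test input. Identity covariance alone would not suffice. In the example of Section 4.1, let $x$ instead be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$. Then $\mathcal R(\hat f_C)=\mathcal R(\hat f_b)=\frac12$, whereas (2) would give $\frac38$.

**Ranks** The proof in [2] applies its moment lemma to projections of ranks $d-n$ and $|\mathcal C|$. It therefore also presupposes $n\le d$ and linearly independent concepts. Our proof uses $n$ and $k$ only as the ranks of $P$ and $Q$. It thus covers larger full-rank samples and redundant concepts as well, provided (2) is read with $n=\operatorname{rank}X$ and $k=\operatorname{rank}C$.

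### B.2 Other baselines

The fact that $P$ is a projection entered Appendices A.1 and A.2 only in evaluating traces. The same proof applies to any symmetric random matrix $S$ that satisfies (1) and has square-integrable entries. An example is the ridge matrix $S=XX^\top(XX^\top+\lambda I)^{-1}$ with $\lambda>0$. The risk of $x\mapsto\omega_*SQx$ is then given by (3), with $1-n/d$ and $\alpha$ replaced respectively by

$$\frac1d\,\mathbb E\|I-S\|_F^2\qquad\text{and}\qquad\frac{\mathbb E\big[d\operatorname{tr}(S^2)-(\operatorname{tr}S)^2\big]}{d(d-1)(d+2)} .$$
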